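\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cl}{\langle\Gamma\rangle}
\DeclareMathOperator{\Abd}{Abd}
\DeclareMathOperator{\Cont}{Cont}
\DeclareMathOperator{\Eqv}{Equiv}
\DeclareMathOperator{\Inc}{Inc}
\DeclareMathOperator{\Betw}{Betw}
\DeclareMathOperator{\Side}{Side}
\DeclareMathOperator{\pp}{pp}
\DeclareMathOperator{\lele}{ll}
\DeclareMathOperator{\lex}{lex}
\DeclareMathOperator{\mi}{mi}
\DeclareMathOperator{\mx}{mx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Abduction and Local-to-Global Consistency]{Abduction and Local-to-Global Consistency for All Temporal Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A temporal language is a finite set of relations that are first-order definable in $(\Q;<)$. For every such language $\Gamma$ we determine the complexity of abduction from a knowledge base over $\Gamma$, where the hypotheses are arbitrary order literals on a given set of variables and the observation is one literal. The problem is in P if $\Gamma$ is Basic Ord-Horn. Otherwise it is NP-complete if $\Gamma$ is preserved by $\min$, $\mi$, $\mx$, $\lele$ or one of their duals, and $\Sigma_2^P$-complete in all remaining cases. For the same three classes, containment and equivalence of primitive positive formulas are in P, coNP-complete and $\Pi_2^P$-complete, respectively.

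We also prove, with no complexity assumption, that a temporal language has local-to-global consistency if and only if it is Basic Ord-Horn.
\end{abstract}

\maketitle

\section{Introduction}

Constraints on the order of time points are a standard way to represent temporal knowledge. The first question about such constraints is whether they can be satisfied. Bodirsky and K\'ara~\cite{BK10} determined its complexity for every \emph{temporal language} $\Gamma$, that is, for every finite set of relations definable in $(\Q;<)$. Satisfiability is in P if $\Gamma$ is preserved by a constant operation or by one of eight binary operations, namely $\min,\mi,\mx,\lele$ and their duals. It is NP-complete otherwise.

A knowledge base is usually satisfiable, and one wants to reason with it. \emph{Abduction} asks for a consistent hypothesis about some of the time points that explains an observation. \emph{Containment} asks whether one system of constraints with hidden variables implies another. \emph{Local-to-global consistency} asks whether, after propagating constraints of bounded size, a solution can always be built greedily. All three concern projections of the solution set, so a constant solution is of no help. The following cases have been settled.
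\begin{enumerate}
\item For Boolean languages, abduction is in P, NP-complete or $\Sigma_2^P$-complete~\cite{CZ06}. Equivalence of primitive positive formulas obeys a similar trichotomy~\cite{BCV12}.
\item Schmidt and Wrona~\cite{SW13} proved the abduction trichotomy for equality languages.
\item Wrona~\cite{Wro12} characterized local-to-global consistency among Ord-Horn languages. He later showed that, under natural conditions, this property makes abduction tractable~\cite{Wro14}.
\end{enumerate}
In his work on dually-closed quantified constraints, Wrona~\cite{Wro21} studied the non-injective unary operations that preserve a temporal language. He named temporal abduction and the description of all temporal languages with local-to-global consistency as further problems that call for such an analysis.

We solve both problems, and the containment problem, for all temporal languages (Theorem~\ref{thm:main}). Abduction is taken with arbitrary order literals as hypotheses and one literal as the observation. There are three classes.
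\begin{itemize}
\item Basic Ord-Horn languages, such as the point algebra, are exactly the languages with local-to-global consistency. Their abduction problem is in P.
\item For any other language preserved by one of the eight operations, abduction is NP-complete. An example is $x>y\vee x>z$.
\item For all remaining languages, abduction is $\Sigma_2^P$-complete. An example is the relation $x<y<z\vee x>y>z\vee x=y=z$ from~\cite{Wro21}, whose satisfiability problem is trivial.
\end{itemize}
In particular, the tractable affine case of Boolean abduction has no temporal counterpart. The first class is also separated from the others by expressive power. It defines $2^{n^{O(1)}}$ relations of arity $n$, while every other language defines doubly exponentially many.

The main difficulty lies in languages with non-injective endomorphisms. They cannot state that two points differ, so a reduction cannot simply name the parameters it needs. We first show that hardness appears once finitely many parameters are fixed. We then arrange that a hypothesis which places these parameters wrongly fails to explain the observation. This avoids classifying the endomorphism monoids.

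\subsection{Outline.}
Section~\ref{sect:prelim} fixes notation and Section~\ref{sect:partial} collects earlier results. Section~\ref{sect:np} proves the NP lower bounds and Section~\ref{sect:sigma} the $\Sigma_2^P$ lower bounds. Section~\ref{sect:class} assembles the classification.

\section{Preliminaries}\label{sect:prelim}

\subsection{Temporal languages and definability.}
A \emph{primitive positive (pp) formula} over $\Gamma$ is an existentially quantified conjunction of $\Gamma$-atoms and equalities. We write $\cl$ for the set of pp-definable relations, and $(\Gamma,<)$ for $\Gamma$ with the order added. A \emph{literal} has the form $x<y$, $x\le y$, $x=y$ or $x\ne y$. The \emph{dual} of a relation or operation is obtained by reversing the order of $\Q$.

We treat tuples as assignments to variables. A relation \emph{allows} a formula if one of its tuples satisfies it, and \emph{entails} it if all of them do. For a set $S$ of variables, $b<S$ means $\bigwedge_{c\in S}b<c$. A \emph{level} of a tuple $t$ is a maximal set of variables with the same value. The conjunction of all equalities true in $t$ is denoted by $\ker t$. Membership in a temporal relation depends only on the order type of a tuple.

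\subsection{The problems.}
An instance of $\Abd(\Gamma)$ consists of a conjunction $\phi$ of $\Gamma$-atoms and equalities, a set $H$ of variables and a literal $m$, the \emph{observation}. The question is whether there is a conjunction $\psi$ of literals on $H$ such that $\phi\wedge\psi$ is satisfiable and entails $m$. We may take $\psi$ to be a complete order type. So the answer is positive exactly when $\phi$ and $\phi\wedge\neg m$ have different projections to $H$.

The problems $\Cont(\Gamma)$ and $\Eqv(\Gamma)$ receive two pp-formulas with the same free variables. They ask whether, in $\Gamma$, the first implies the second, and whether the two are equivalent.

A relation is \emph{$k$-decomposable} if it is the conjunction of its projections to at most $k$ variables. The language $\Gamma$ has \emph{local-to-global consistency} if, for some $k$, every relation in $\cl$ is $k$-decomposable. This is equivalent to the algorithmic formulation, also called bounded strict width~\cite{BD13}.

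All our lower bounds take one form. Let $\mathcal F_1$ be the class of Boolean CNF formulas $F(\alpha_1,\dots,\alpha_n)$. Let $\mathcal F_2$ be the class of formulas $F(\alpha)=\neg\exists\beta\,G(\alpha,\beta)$ with $G$ in CNF. Satisfiability is NP-complete for $\mathcal F_1$ and $\Sigma_2^P$-complete for $\mathcal F_2$.

\begin{definition}
We say that $\Gamma$ \emph{encodes} $\mathcal F_i$ if there are sets $H_n$ of $O(n)$ variables and assignments $t_\alpha\colon H_n\to\Q$, for $\alpha\in\{0,1\}^n$, with the following property. From $F\in\mathcal F_i$ with $n$ free variables one can compute in polynomial time a pp-formula $\theta$, with free variables including $H_n$ and two variables $x,y$, such that:
\begin{enumerate}
\item[(E1)] Every $t_\alpha$ extends to a solution of $\theta$. If $F(\alpha)$ is true, all such extensions satisfy $x<y$. If $F(\alpha)$ is false, one of them satisfies $x=y$.
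\item[(E2)] If $F$ is unsatisfiable, then $\theta$ and $\theta\wedge x=y$ have the same projection to $H_n$.
\end{enumerate}
\end{definition}

Exchanging $x$ and $y$ shows that this notion is invariant under duality.

\begin{lemma}\label{lem:encode}
If $\Gamma$ encodes $\mathcal F_i$, then satisfiability for $\mathcal F_i$ reduces to $\Abd(\Gamma)$, with observation $x<y$ or with observation $x\neq y$. It also reduces to the complements of $\Cont(\Gamma)$ and $\Eqv(\Gamma)$. Moreover, $\cl$ contains $2^{2^{\Omega(n)}}$ relations of arity $n$.
\end{lemma}

\begin{proof}
If $F(\alpha)$ holds, the order type of $t_\alpha$ explains both observations, and the projection of $\theta\wedge x=y$ to $H_n$ is strictly smaller than that of $\theta$. If $F$ is unsatisfiable, the projections coincide and neither observation has an explanation. Finally, by (E1), the $2^{2^n}$ Boolean functions give pairwise different projections of $\theta\wedge x=y$.
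\end{proof}

\subsection{Polymorphisms.}
A \emph{polymorphism} of $\Gamma$ is an operation on $\Q$ that preserves every relation of $\Gamma$ when applied componentwise. Unary polymorphisms are \emph{endomorphisms}. An operation is \emph{essential} if it depends on at least two arguments. It \emph{fixes} a set $D$ if $f(d,\dots,d)=d$ for all $d\in D$.

\begin{theorem}[\cite{BN06}]\label{thm:galois}
Let $D\subseteq\Q$ be finite. A relation is pp-definable in $\Gamma$ with parameters from $D$ if and only if it is preserved by all polymorphisms of $\Gamma$ that fix $D$.
\end{theorem}

Hence the least relation in $\cl$ containing given tuples consists of their images under polymorphisms. Let $\Inc_n$ be the least relation in $\cl$ containing $(1,\dots,n)$. Its tuples are $(e(1),\dots,e(n))$ for endomorphisms $e$, and its projection to any $k$ coordinates is $\Inc_k$. The relation $\Inc_2$ is one of $<$, $\le$, $\ne$, $\Q^2$. It contains $(0,0)$ exactly when $\Gamma$ is preserved by constant operations, since values can then be merged one pair at a time.

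The injective tuples of $\Inc_n$ correspond to the permutations of $\{1,\dots,n\}$ induced by endomorphisms. These form a group $G_n$. We call $\Gamma$ an \emph{equality language} if it is preserved by all permutations of $\Q$, that is, if every $G_n$ is the symmetric group. We call $\Gamma$ \emph{positive} if it is preserved by all non-decreasing maps. Equivalently, every $\Inc_n$ contains all tuples obtained from an increasing one by making two neighbouring entries equal.

\subsection{The operations.}
We describe binary operations by the order type of their result on two tuples $s,t$.
\begin{itemize}
\item The tuple $\lex(s,t)$ is ordered by $s$, with ties broken by $t$.
\item The tuple $\pp(s,t)$ begins with the variables on which $s\le0$, ordered by $s$. The other variables follow, ordered by $t$.
\item The tuple $\lele(s,t)$ refines $\pp(s,t)$. Ties are broken by $t$ in the first part and by $s$ in the second.
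\item The tuples $\mi(s,t)$ and $\mx(s,t)$ refine $\min(s,t)$. Within a level, $\mi$ puts first the variables with $s=t$, then those with $s>t$, then those with $s<t$. The operation $\mx$ puts those with $s\ne t$ before those with $s=t$.
\end{itemize}
By shifting $s$, the threshold $0$ can be placed after any level of $s$. The \emph{eight operations} are $\min,\mi,\mx,\lele$ and their duals. The next fact is standard; compare~\cite{BK10}.

\begin{lemma}\label{lem:levels}
Let $R$ be a temporal relation and $t$ a tuple. Suppose that $R$ is preserved by $\pp$, or that $R$ is preserved by $\lele$ and entails $\ker t$. Suppose also that, for every level $A$ of $t$, some tuple of $R$ is constant on $A$ and is smaller there than on all variables above $A$ in $t$. Then $t\in R$.
\end{lemma}

\begin{proof}
Let $s\in R$ begin with the first $i$ levels of $t$, and let $s'$ be the given tuple for level $i+1$. Apply the operation to $s,s'$ with the threshold after level $i$. The result begins with the first $i+1$ levels of $t$.
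\end{proof}

\section{Partial Classifications}\label{sect:partial}

\subsection{Temporal and equality languages.}
Let $\Betw(x,y,z)$ be $x<y<z\vee z<y<x$, and let $T_3(x,y,z)$ be $x=y<z\vee x=z<y$.

\begin{theorem}[\cite{BK10}]\label{thm:BK}
Let $\Gamma$ be a temporal language.
\begin{enumerate}
\item If one of the eight operations preserves $\Gamma$, then satisfiability of pp-formulas over $(\Gamma,<)$ is in P.
\item If $\min$, $\mi$ or $\mx$ preserves $\Gamma$, so does $\pp$. If $\lele$ preserves $\Gamma$, so does $\lex$.
\item Either $(\Gamma,<)$ pp-defines $\Betw$, or $\Gamma$ is preserved by $\pp$, $\lele$ or one of their duals.
\item If $\Gamma$ is preserved by $\pp$ but by none of $\min,\mi,\mx$, then $(\Gamma,<)$ pp-defines $T_3$.
\end{enumerate}
\end{theorem}

Items (1), (3) and (4) come from Theorem~50, Lemma~49 and Lemma~36 of~\cite{BK10}.

\begin{theorem}[\cite{BK08}]\label{thm:eq}
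If an equality language has an essential polymorphism that preserves $\neq$, then it has a binary injective polymorphism. Hence it is preserved by $\lele$.
\end{theorem}

\subsection{Finite domains.}
On a finite set, pp-definability also coincides with preservation by all polymorphisms. We use two classical facts about clones, that is, sets of operations that contain the projections and are closed under composition.

\begin{theorem}[Post~\cite{Post}]\label{thm:post}
Let $\mathcal C$ be a clone on $\{0,1\}$ containing both constants. If $\mathcal C$ has an essential operation, it contains $\wedge$, $\vee$ or $x\oplus y\oplus1$. If it contains $\wedge$ but not $\vee$, it is generated by $\wedge$ and the constants.
\end{theorem}

\begin{theorem}[S{\l}upecki~\cite{Slu}]\label{thm:slu}
On a finite set with at least three elements, a clone that contains all unary operations and a surjective essential operation contains every operation.
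\end{theorem}

\subsection{Basic Ord-Horn languages.}
A temporal language is \emph{Basic Ord-Horn} if its relations are conjunctions of \emph{basic clauses} (see~\cite{Wro21}). These have one of the forms
\begin{gather*}
x\le y,\qquad x_1\ne y_1\vee\dots\vee x_p\ne y_p,\\
x\ne x_1\vee\dots\vee x\ne x_p\ \vee\ x<y\ \vee\ y\ne y_1\vee\dots\vee y\ne y_q .
\end{gather*}
The class is closed under duality and includes all literals. Like all Ord-Horn languages, its members are preserved by $\lele$. The next result is the known direction of our characterization~\cite{Kou97,Wro12}. We include a proof for completeness.

\begin{proposition}\label{prop:basic}
Let $\phi$ be a conjunction of basic clauses with at most $k$ variables each, where $k\geq2$. Every projection of $\phi$ is $4k$-decomposable.
\end{proposition}

\begin{proof}
Let $t\colon H\to\Q$ be such that each restriction to at most $4k$ variables extends to a solution. Write $u\leadsto v$ if a possibly empty chain of $\le$-clauses leads from $u$ to $v$. Call $v$ \emph{pinned} to $c$ if $h\leadsto v\leadsto h'$ for some $h,h'\in H$ with $t(h)=t(h')=c$. The values of these two witnesses force $v=c$, so no variable is pinned to two values. Group the pinned variables into classes by their value, and the others by mutual reachability.

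Form a digraph on the classes. A clause $x\le y$ joining different classes gives a weak arc. A clause of the third form gives a strict arc from the class of $x$ to that of $y$, provided each of its disequalities lies within a class. Also add arcs between pinned classes in increasing order of value.

No clause of the second form has each of its disequalities within a class, since at most $2k$ witnesses would refute it. We claim that the digraph is acyclic. A cycle avoiding the pinned classes contains a strict arc and makes $\phi$ unsatisfiable. Any other cycle contains a path of clause arcs, with unpinned interior, from a class of value $c$ to a class of value $c'\le c$. Only its first and last clauses contain pinned variables. A solution agreeing with $t$ on their at most $4k$ witnesses shows that $c=c'$ and that all arcs of the path are weak. But then the interior is nonempty and pinned, a contradiction.

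Give the classes distinct values along a linear extension of the digraph. This is a solution with the order type of $t$ on $H$.
\end{proof}

\section{Languages Preserved by $\pp$ or $\lele$}\label{sect:np}

We show that such a language is Basic Ord-Horn or encodes $\mathcal F_1$. The obstructions are the following relations. Each has the form
\[
\text{side condition}\ \wedge\ (\text{premise}\to\text{conclusion}),
\]
with \emph{terminals} $a,z$ and an \emph{input} $h$ or $(h,h')$.
\[
\begin{array}{c|l|l|l}
 &\text{side condition}&\text{premise}&\text{conclusion}\\ \hline
C_1&\text{none}&h\ge z&z>a\\
C_2&\text{none}&h>z&z\ge a\\
C_3&\text{none}&h\ge\min(a,z)&z=a\\
C_4&h\le a&h=a&z\le a\\
C_5&\text{none}&h=a&z=a\\
C_6&\{h,h'\}\cap\{a,z\}=\emptyset&h=h'&z=a\\
C_7&\max(h,h')<\min(a,z)&h=h'&z>a\\
C_8&h\le h'<\min(a,z)&h=h'&z>a
\end{array}
\]
We call these relations and their duals \emph{contacts}. The relation $C_3$ is $R^{\rm mix}$ from~\cite{BGR22}.

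\begin{lemma}\label{lem:contact}
If $\cl$ contains a contact, then $\Gamma$ encodes $\mathcal F_1$.
\end{lemma}

\begin{proof}
By duality, let the contact be $C=C_j$. Take inputs $h_1,\dots,h_{2n}$, one for each Boolean literal. Let $\Side(a,z)$ be the conjunction of their side conditions. It is pp-definable from binary projections of $C$. For a formula $f$ built from the inputs with $\wedge$ and $\vee$, define a series-parallel network:
\begin{align*}
N_{h_i}(a,z)&=\Side(a,z)\wedge C(h_i,a,z),\\
N_{f\vee g}(a,z)&=N_f(a,z)\wedge N_g(a,z),\\
N_{f\wedge g}(a,z)&=\Side(a,z)\wedge\exists w\,(N_f(a,w)\wedge N_g(w,z)).
\end{align*}
We claim that $N_f(a,z)$ is equivalent to $\Side(a,z)\wedge(f\to\text{conclusion})$, where $f$ is evaluated on the premises. Only the step for $f\wedge g$ needs checking. For $C_1,C_2,C_3$, let $\hat f$ be the value of $f$ on the inputs when $\wedge,\vee$ are read as $\min,\max$.
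\begin{itemize}
\item For $C_1$ the claim reads $z>\min(a,\hat f)$, and eliminating $w$ gives $z>\min(a,\hat f,\hat g)$. The case $C_2$ is the same with $\ge$.
\item For $C_3$ it reads $a=z\vee\hat f<\min(a,z)$. If this holds for $f\wedge g$, then $w=a$ or $w=z$ is a witness. Conversely, let $w$ be a witness and, by symmetry, $a<z$. Then $\hat f<a$ if $w\ne a$, and $\hat g<a$ if $w=a$.
\item For $C_4,C_5,C_6$, if $f$ holds at $(a,z)$, then $w=a$ is forced and is allowed by $N_f$. For $C_4$ this uses that some input equals $a$, so that $\Side(w,z)$ gives $w\ge a$. If $f$ fails, take $w>a$ for $C_4$, a fresh $w$ for $C_5$, and $w=z$ for $C_6$.
\item For $C_7,C_8$, the point $w$ ranges above the inputs, $f$ demands $a<w$, and $g$ demands $w<z$. This restricts $a,z$ only when both hold, and then it says $a<z$.
\end{itemize}

Given a CNF $F$, let $g$ be $F$ read as a monotone formula in its literals. Let $f$ say that some two complementary literals are both true. Put
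\[
\theta=N_f(a,z)\wedge N_g(a,z'),
\]
and let $H_n$ consist of $a$, $z$ and the inputs. In $t_\alpha$ take $z<a$, except that $a<z$ for $C_4$. Then the conclusion is false. Choose the inputs to satisfy the side conditions, with premises given by the truth values of the literals under $\alpha$.

Now $f$ is false at $t_\alpha$, and any $z'$ satisfying the conclusion extends $t_\alpha$ to a solution. If $F(\alpha)$ is false, then $z'=z$ is also an extension. If $F(\alpha)$ is true, every extension has $z<z'$, or $z'<z$ for $C_4$. Indeed, for $C_4,\dots,C_8$ the premises do not involve $z'$, and for $C_1,C_2,C_3$ true premises remain true at any $z'\le z$. This is (E1) with $\{x,y\}=\{z,z'\}$.

If $F$ is unsatisfiable, then $g$ implies $f$ on all Boolean inputs. So $N_f(a,z)$ entails $N_g(a,z)$, which gives (E2).
\end{proof}

To find a contact we distinguish the four values of $\Inc_2$. We will use a formula from~\cite{Wro21}. If $E(p,u,w)$ contains all injective and all constant triples and entails $p=u\to w=p$, then
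\begin{equation}\label{eq:C5}
C_5(h,a,z)\iff\exists w,w'\,\big(E(h,a,w)\wedge E(h,a,w')\wedge E(w,w',z)\big).
\end{equation}
Below, $\exists^*$ quantifies all variables except those of the relation being defined. The relation $R$ may have repeated arguments.

\begin{lemma}\label{lem:order}
Let $\Gamma$ be preserved by $\pp$ or $\lele$, and let $<$ be in $\cl$. If $\cl$ contains no contact, then $\Gamma$ is Basic Ord-Horn.
\end{lemma}

\begin{proof}
\emph{Step 1: if a nonempty $R\in\cl$ allows $b<c$ for each $c\in S$, it allows $b<S$.}
Otherwise take a minimal $S$ for which this fails. Then $|S|\ge2$. Fix $c\in S$ and consider
\[
\exists^*\,(R\wedge b<z\wedge h<c\wedge a<S\setminus\{c\}).
\]
It entails $z>h\vee z>a$. If $z>h$, take a tuple with $c\le b<S\setminus\{c\}$, move $c,b$ into $(h,z)$ and move the rest of $S$ far up. If $z>a$, take a tuple with $b<c$, move all values up to that of $b$ into $(a,z)$ and move the others far up. So the formula defines $C_1$, a contradiction.

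By Lemma~\ref{lem:levels} we obtain the following self-dual property.
\begin{itemize}
\item[$(*)$] A nonempty $R\in\cl$ contains every tuple that satisfies the inequalities $c\le d$ entailed by $R$ and has only the equalities entailed by $R$.
\end{itemize}
Thus $R$ allows a set of strict inequalities whenever none of them lies on a cycle formed with the others and the entailed inequalities.

In Steps 2 and 3, let $R\in\cl$ and let $R'=R\wedge p=u$ be nonempty.

\emph{Step 2: if $R'$ entails $c\le d$ and $R$ does not, then $R'$ entails $c\le p\le d$.}
Otherwise, by duality, assume that $R'$ allows $p<c$. Consider the relation on $p,u,a,z$ defined by
\[
\exists^*\,\big(R\wedge a<c\wedge d<z\wedge\max(p,u)<\min(a,z)\big).
\]
When $p=u$ lies below $a,z$, it holds exactly if $a<z$. The relation $R$ entails none of $c\le p$, $c\le u$, $c\le d$. By $(*)$, each strict order of $p,u$ that $R$ allows occurs in a tuple with $c$ above $p,u,d$. For such an order, the relation therefore holds for all $a,z$ above $p,u$. At least one strict order is allowed because $R\ne R'$. We have defined $C_7$ or $C_8$, a contradiction.

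\emph{Step 3: if $R'$ entails $c\le p$, while $R$ entails neither $c\le p$ nor $c\le u$, then $R'$ entails $c<p$.}
Suppose that $R'$ allows $c=p$. Name $p,u$ so that $R$ allows $p<u$. By $(*)$, it allows $p<u<c$. If $\le$ is in $\cl$, then $\exists^*(R\wedge p\le u\wedge z\le c)$ defines $C_4(p,u,z)$. If it is not, then $R'$ entails $c=p$, and $R$ entails no inequality between two of $p,u,c$. By $(*)$, the projection of $R$ to $p,u,c$ can then serve as $E$ in~\eqref{eq:C5}. Both cases are impossible. The dual of Step 3 follows in the same way.

\emph{Step 4.} Let $R$ be a relation of $\Gamma$ and $t\notin R$. We find a basic clause that is entailed by $R$ and false in $t$. If $R\wedge\ker t$ is empty, a disjunction of disequalities will do. Otherwise, by $(*)$, it entails an inequality that is false in $t$. Choose a minimal set $K$ of equalities from $\ker t$ such that $R\wedge K$ still entails such an inequality. Call $(c,d)$ \emph{violated} if $R\wedge K$ entails $c\le d$ and $t(d)<t(c)$. If $K$ is empty, we are done.

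Otherwise let $(c,d)$ be violated and let $p=u$ belong to $K$. By Step 2, $R\wedge K$ entails $c\le p\le d$. So $(c,p)$ or $(p,d)$ is violated. By minimality of $K$, Step 3 or its dual shows that $R\wedge K$ entails $c<d$. As this holds for all violated pairs, every equality entailed by $R\wedge K$ is true in $t$.

Now choose a violated pair $(c,d)$ for which the set of variables entailed to lie in $[c,d]$ is minimal. Let $p=u$ belong to $K$. If $(c,p)$ is violated, minimality shows that $p=d$ is entailed, so $t(p)=t(d)$. Otherwise $t(p)=t(c)$ in the same way. Thus $K$ involves only the levels of $c$ and $d$ in $t$. Hence $R$ entails that if each of these two levels is constant, then $c<d$. This is a basic clause, and $t$ falsifies it.
\end{proof}

\begin{lemma}\label{lem:reverse}
Suppose that $\Gamma$ is preserved by $\lele$ and $(1,0)\in\Inc_2$, or that $\Gamma$ is preserved by $\pp$ and $\Inc_2$ is $\neq$. Then $\Gamma$ is an equality language preserved by $\lele$.
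\end{lemma}

\begin{proof}
Every tuple of $\Inc_n$ is refined by an injective one. In the first case use $\lex$; in the second all tuples are injective. Assume that $G_{n-1}$ is symmetric. Apply $\lele$ or $\pp$ to the increasing tuple, with the threshold after its first entry, and to an arbitrary tuple of $\Inc_n$. This shows that $G_n$ contains all permutations fixing $1$. Some tuple of $\Inc_n$ has its second entry below its first, so $G_n$ is strictly larger. It is therefore symmetric. In the second case, Theorem~\ref{thm:eq} applied to $\pp$ gives preservation by $\lele$.
\end{proof}

\begin{theorem}\label{thm:np}
If $\Gamma$ is preserved by $\pp$, $\lele$ or one of their duals and is not Basic Ord-Horn, then $\cl$ contains a contact. Hence $\Gamma$ encodes $\mathcal F_1$.
\end{theorem}

\begin{proof}
By duality and Lemma~\ref{lem:order}, assume that $\pp$ or $\lele$ preserves $\Gamma$ and that $\Inc_2$ is not $<$.

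\emph{Case 1: $\Gamma$ is positive.}
The \emph{thresholds} of a tuple are its images under non-decreasing maps to $\{0,1\}$. A tuple lies in $R\in\cl$ exactly when all its thresholds do. For $\pp$ this follows from Lemma~\ref{lem:levels}; for $\lele$, combine the thresholds by $\lex$. Applying either operation to two $0/1$-tuples and taking a threshold shows that the $0/1$-tuples of $R$ are closed under $\wedge$.

If they are always closed under $\vee$ too, then each nonempty relation is a conjunction of inequalities $x\le y$, contrary to assumption. So, by Theorem~\ref{thm:post}, the restriction of $\Gamma$ to $\{0,1\}$ pp-defines $h\wedge a\to z$. Since thresholds come from endomorphisms, the same formula over $\Q$ defines a relation with the same $0/1$-tuples. This relation is $C_2$.

From now on $\Gamma$ is not positive. We note that
\begin{equation}\label{eq:001}
(0,0,1)\notin\Inc_3\quad\text{if $\pp$ and the constants preserve $\Gamma$.}
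\end{equation}
Indeed, $\pp$ with a constant tuple merges all entries of an increasing tuple after entry $i+1$. If $(0,0,1)\in\Inc_3$, we can then make entries $i,i+1$ equal while keeping them below the later ones. Lemma~\ref{lem:levels} would make $\Gamma$ positive.

\emph{Case 2: $\Inc_2$ is $\le$.}
We claim that, up to duality, $\Inc_3(h,a,w)$ entails $h=a\to w=a$. For $\pp$ this is~\eqref{eq:001}. For $\lele$, some $\Inc_n\wedge x_i=x_{i+1}$ entails $x_k=x_{k+1}$ with $k\ne i$, since otherwise $\lex$ would make $\Gamma$ positive. Suppose $k>i$; the other case is dual. Let $h<a<w$ and let $e$ be an endomorphism with $e(h)=e(a)$. It is constant on $[h,a]$. An increasing tuple with $x_1,\dots,x_k\in[h,a]$ and $x_{k+1}=w$ gives $e(w)=e(a)$, as claimed. Now $\exists w\,(\Inc_3(h,a,w)\wedge z\le w)$ defines $C_4$.

\emph{Case 3: $\Inc_2=\Q^2$ and $\pp$ preserves $\Gamma$.}
Using $\pp$ we get $(0,2,1),(0,1,1)\in\Inc_3$. So $\Inc_3$ is symmetric in its last two coordinates. An endomorphism can exchange the values of a two-valued tuple. Hence $\Inc_3$ contains $(1,0,0)$, and by~\eqref{eq:001} it contains none of $(0,0,1)$, $(0,1,0)$, $(1,1,0)$, $(1,0,1)$. In its injective tuples the first entry is least, since otherwise $\pp$ with a constant tuple would produce $(1,1,0)$ or $(1,0,1)$. Therefore $\Inc_3=C_3$.

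\emph{Case 4: the remaining languages.}
By Lemma~\ref{lem:reverse}, $\Gamma$ is an equality language preserved by $\lele$. By $\lex$, each nonempty relation in $\cl$ has a tuple with only the entailed equalities. As $\Gamma$ is not Basic Ord-Horn, it has a relation $R$ and there is a tuple $t\notin R$ satisfying all basic clauses entailed by $R$. Then $R\wedge\ker t$ is nonempty and entails an equality false in $t$.

Add the equalities of $\ker t$ to $R$ one at a time, and stop just before this first happens. After identifying variables entailed to be equal, we get $Q\in\cl$ containing all injective tuples, and variables $p,u$ such that $Q\wedge p=u$ is nonempty and entails a further equality.

If it entails $w=p$ for a third variable $w$, then~\eqref{eq:C5} applies. Otherwise a projection $W(p,u,w,w')$ of $Q$ entails $p=u\to w=w'$, and contains all injective tuples and all tuples with $p=u\ne w=w'$. If $\neq$ is in $\cl$, then
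\[
\exists w\,(W(h,h',a,w)\wedge W(h,h',w,z))
\]
together with the side condition defines $C_6$. If not, the constants preserve $\Gamma$, and $\exists v,v'\,(W(p,u,v,v')\wedge W(v,v',p,w))$ can serve as $E$ in~\eqref{eq:C5}.
\end{proof}

\section{Languages Preserved by None of the Eight Operations}\label{sect:sigma}

We show that these languages encode $\mathcal F_2$. We first simulate Boolean relations with the help of parameters, and then remove the parameters.

\subsection{Fixing parameters.}

\begin{lemma}\label{lem:interval}
Suppose that $\Gamma$ is not an equality language, and let $J=(l,r)$ with $l,r\in\Q$. There is a finite set $D$ such that the following holds for every polymorphism $f$ fixing $D$.
\begin{enumerate}
\item If $\Gamma$ is positive, then $f$ is non-decreasing on $[l,r]$.
\item If $\Gamma$ is not positive, then $f$ preserves $\{(x,y)\in J^2\mid x<y\}$.
\end{enumerate}
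\end{lemma}

\begin{proof}
For all large $N$, the transposition of $N$ and $N+1$ is not in $G_{2N}$. Otherwise, by projection, every $G_n$ would contain all transpositions of neighbours. Likewise, if $\Gamma$ is not positive, then for large $N$ the increasing $2N$-tuple with its two middle entries made equal is not in $\Inc_{2N}$. Fix such an $N$. Let $D$ consist of $2N$ points $\le l$ and $2N$ points $\ge r$, including $l$ and $r$.

Let $e$ be an endomorphism fixing $D$, and suppose that $e(x)>r$ for some $x\in J$. If $N-1$ points of $D$ lie above $e(x)$, then these points, $x$, $r$ and $N-1$ points on the left exhibit the excluded transposition. Otherwise at least $N$ points of $D$ lie in $[r,e(x))$. Then $G_{2N}$ contains the permutation that moves entry $N$ to the top and keeps the others in order. It also contains the one that does so for entry $N+1$. The quotient of these two is the excluded transposition. Hence $e(x)\le r$, and symmetrically $e(x)\ge l$.

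By the choice of $N$, it follows that $e$ is non-decreasing on $[l,r]$, and strictly increasing there if $\Gamma$ is not positive.

Finally, fix $x<y$ in $J$ and consider pairs $(x_i,y_i)$. In (1) take $x_i\le y_i$ in $[l,r]$; in (2) take $x_i<y_i$ in $J$. There are endomorphisms $u_i$ that fix $D$ and send $(x,y)$ to $(x_i,y_i)$. Apply the preceding paragraph to $e=f(u_1,\dots,u_k)$.
\end{proof}

Call $\Gamma$ \emph{locally projective} if for every finite $M\subseteq\Q$ there is a finite $D\supseteq M$ such that every polymorphism fixing $D$ restricts to a projection on $M$. By Theorem~\ref{thm:galois}, every finite relation on $\Q$ is then pp-definable with parameters.

\begin{lemma}\label{lem:equality}
An equality language preserved by neither $\min$ nor $\lele$ is locally projective.
\end{lemma}

\begin{proof}
Suppose first that $\Gamma$ is not positive. Then for some $n$, no endomorphism takes exactly $n-1$ values on $n$ points. Let $D_0$ be a set of $n+1$ points disjoint from $M$. An endomorphism $e$ fixing $D_0$ is injective: if $e(x)=e(y)$ with $x\neq y$, add to $x,y$ any $n-2$ points of $D_0\setminus\{x,y,e(x)\}$. Since all permutations are automorphisms, every polymorphism fixing $D_0$ preserves the disequality relation on $\Q\setminus D_0$. This set induces a copy of $\Gamma$. By Theorem~\ref{thm:eq}, the restriction of the polymorphism to it is not essential. So $D=D_0\cup M$ works.

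If $\Gamma$ is positive, all unary maps preserve it. Take $D\supseteq M$ with at least three elements and at least twice the largest arity in $\Gamma$. Let $f$ fix $D$, and let $\rho$ be any retraction of $\Q$ onto $D$. If $\rho f$ were essential on $D$, then by Theorem~\ref{thm:slu} the operation $\min$ would preserve the restriction of $\Gamma$ to $D$, and hence $\Gamma$. So $\rho f$ is a projection on $D$.

It remains to see that $f$ takes no value $w\notin D$ on $D$. Otherwise take retractions $\rho,\rho'$ differing only at $w$, with values $c\ne c'$ there. Then $\rho f$ and $\rho'f$ are different projections that never take the pair of values $(c',c)$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:positive}
A positive language that is not an equality language and is preserved by neither $\min$ nor $\max$ is locally projective.
\end{lemma}

\begin{proof}
For a finite $A\subseteq\Q$, let $P(A)$ be the set of non-decreasing polymorphisms of the restriction of $\Gamma$ to $A$ that fix $A$. If $f\in P(A)$ and $\rho$ is a non-decreasing retraction onto $A'\subseteq A$, then $\rho f$ restricts to a member of $P(A')$.

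\emph{Claim: there are a finite $A_0$ and neighbours $a<b$ in $A_0$ such that every member of $P(A_0)$ is a projection on $\{a,b\}$.}

Suppose not. Given neighbours $a<b$ in $A$, take $f\in P(A)$ that is not a projection on $\{a,b\}$. It is an essential monotone Boolean function there, so substituting constants for all but two arguments gives $\min$ or $\max$. In place of each constant substitute $u(x)$, where $u$ has that constant value on $\{a,b\}$ and fixes the rest of $A$. We obtain a binary $g\in P(A)$ that is $\min$ or $\max$ on $\{a,b\}$. One of the two, by symmetry $\min$, occurs for the middle pair of arbitrarily long chains. By retraction it occurs for every pair of neighbours in every finite chain.

It follows that each $P(A)$ contains a commutative binary operation. Indeed, let $h\in P(A)$ and suppose that $h(x_0,y_0)=p<q=h(y_0,x_0)$. Take $g$ equal to $\min$ on $q$ and its predecessor, and replace $h$ by $g(h(x,y),h(y,x))$. No interval between $h(x,y)$ and $h(y,x)$ grows, and the one for $(x_0,y_0)$ shrinks. This process terminates.

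Take such an $h$ on a very long chain. Colour the triples $x<y<z$ according to whether $h(x,z)<y$. By Ramsey's theorem there is a long homogeneous subchain. Let $A'$ consist of every second point of it. If the inequality always holds, rounding down to $A'$ turns $h$ into $\min$ on $A'$. If it never holds, rounding up turns $h$ into $\max$. For $A'$ long enough, $\min$ or $\max$ then preserves $\Gamma$. This contradiction proves the claim.

Given $M$ with $|M|\ge2$, let $A$ consist of $M$ and $|A_0|$ further points on each side. Let $D$ consist of $A$ and the set from Lemma~\ref{lem:interval} for an interval containing $A$. Let $f$ fix $D$; it is non-decreasing on $A$.

For $a<b$ in $M$, choose a copy of $A_0$ in $A$ whose distinguished neighbours are $a,b$. Rounding $f$ down or up to this copy gives two projections on $\{a,b\}$, one pointwise below the other. They coincide, so $f$ itself is a projection on $\{a,b\}$, say to coordinate $i(a,b)$.

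Let $a<b<c$ and $i=i(a,c)$. With $a$ in position $i$ and $c$ elsewhere, $f$ has value $a$. By monotonicity the same holds with $b$ elsewhere, so $i(a,b)=i$. Symmetrically $i(b,c)=i$. Thus one coordinate $i$ serves all pairs in $M$. For an arbitrary tuple $\bar x$ over $M$, replace all entries except $x_i$ by $\min M$, and then by $\max M$. Monotonicity gives $f(\bar x)=x_i$.
\end{proof}

\subsection{Removing parameters.}
The first half of the next proof is known from~\cite{BK10}.

\begin{lemma}\label{lem:aut}
For every finite $C\subseteq\Q$ there is a finite $M\supseteq C$ such that every endomorphism injective on $M$ agrees on $C$ with an automorphism of $\Gamma$.
\end{lemma}

\begin{proof}
Let $e$ be an injective endomorphism and $X$ a finite set. Choose an increasing bijection $\sigma$ of $\Q$ with $\sigma e(X)=X$. Some power of $\sigma e$ is the identity on $X$, so an injective endomorphism inverts $e$ on $X$. The finite restrictions of injective endomorphisms thus form a back-and-forth system. Each of them extends to an automorphism of $\Gamma$.

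If the lemma failed, there would be counterexamples $e_i$ injective on finite sets that exhaust $\Q$. Along a subsequence, their order types stabilize on every finite set. The limit is realized by an injective endomorphism. It has the same order type on $C$ as some $e_i$, which contradicts the first paragraph.
\end{proof}

\begin{definition}
A \emph{frame} for $\Gamma$ consists of a finite set $C\subseteq\Q$, a set $X\subseteq\Q$, a map $v\colon X\to\{0,1\}$ and points $a,b\in C\cap X$ with $v(a)=0$ and $v(b)=1$, such that:
\begin{enumerate}
\item the preimage under $v$ of each Boolean relation is pp-definable with parameters from $C$;
\item for every finite $M\supseteq C$, some relation $\chi(s,x,y)$, pp-definable with parameters, contains $(a,a,a)$, contains $(b,x,y)$ for all $x<y$ in $M$, and entails $x<y$ whenever $s\in v^{-1}(1)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:frame}
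If $\Gamma$ has a frame, then $\Gamma$ encodes $\mathcal F_2$.
\end{lemma}

\begin{proof}
Take $M$ from Lemma~\ref{lem:aut}, then $\chi$, and then a finite $D\supseteq M$ containing the parameters of $\chi$. Given $F\in\mathcal F_2$, the Boolean condition $s=1\vee\neg F(\alpha)$ has an existentially quantified 3-CNF of polynomial size. So we can build a pp-formula $\theta_0(\bar h,s)$, with parameters from $C$, which says
\[
h_1,\dots,h_n,s\in X\quad\text{and}\quad\big(v(s)=1\ \vee\ \neg F(v(\bar h))\big).
\]
Now regard the elements of $D$ as variables, listed in increasing order as $\bar d$. Put
\[
\theta=\Inc_{|D|}(\bar d)\wedge\theta_0(\bar h,b)\wedge\theta_0(\bar h,s)\wedge\chi(s,x,y).
\]
Let $H_n$ consist of $\bar d$ and $\bar h$. The assignment $t_\alpha$ gives $\bar d$ its intended values, and gives $h_i$ the value $a$ if $\alpha_i=0$ and $b$ otherwise.

It extends to a solution with $s=b$. If $F(\alpha)$ is true, every extension has $v(s)=1$ and hence $x<y$. If $F(\alpha)$ is false, we can take $s=x=y=a$. This proves (E1).

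Let $F$ be unsatisfiable and let $g$ be any solution of $\theta$. On $\bar d$ it agrees with an endomorphism $e$. We change only the values of $s,x,y$.

Suppose that $e(x_0)=e(y_0)$ for some $x_0<y_0$ in $M$. Set $(s,x,y)=(e(b),e(x_0),e(y_0))$. Then $\chi$ holds because $e$ preserves pp-formulas, and $\theta_0(\bar h,s)$ holds because $g$ satisfies $\theta_0(\bar h,b)$.

Otherwise $e$ agrees on $C$ with an automorphism $\gamma$. Set $s=x=y=e(a)$, so that $\chi$ holds again. The assignment $\gamma^{-1}g$ gives $C$ its intended values and satisfies $\theta_0(\bar h,b)$. It therefore sends each $h_i$ into $X$. As $F$ is unsatisfiable, it also satisfies $\theta_0(\bar h,a)$. Applying $\gamma$ gives $\theta_0(\bar h,s)$.

In both cases $x=y$, which proves (E2).
\end{proof}

\begin{lemma}\label{lem:hasframe}
The language $\Gamma$ has a frame in each of the following cases.
\begin{enumerate}
\item $\Gamma$ is locally projective.
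\item $\Gamma$ is neither positive nor an equality language, and $(\Gamma,<)$ pp-defines $\Betw$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), let $X=\{a,b\}$ be any two points, and let $C$ be the set that local projectivity provides for $X$. For $\chi$ take exactly the finitely many required tuples.

In case (2), the language $(\Gamma,<)$ pp-defines
\begin{align*}
x>y\vee x>z&\iff\exists x'<x\ \exists y'>y\ \exists z'>z\ \Betw(y',x',z'),\\
x<y\vee y<z&\iff\exists x'>x\ \exists z'<z\ \exists w\ (\Betw(x',y,w)\wedge\Betw(z',y,w)).
\end{align*}
Hence it also pp-defines $x<y\vee s<m$, by the formula
\[
\exists z\,\big((x<y\vee y<z)\wedge(m<z\vee z<y)\wedge(m>z\vee m>s)\big).
\]
Any open interval induces a copy of $(\Gamma,<)$. By Lemma~\ref{lem:interval} and Theorem~\ref{thm:galois}, the restrictions of all relations pp-definable in $(\Gamma,<)$ to a bounded open interval are pp-definable in $\Gamma$ with one finite set of parameters.

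Choose such an interval $J$ and $a<m<b$ in it. Let $C$ consist of $a,m,b$ and the parameters for $J$. Put $X=J\setminus\{m\}$, and let $v(z)=1$ if and only if $z>m$. Negation is expressed by $\Betw(z,m,z')$. The clause $z_1<m\vee z_2<m\vee z_3<m$ is expressed by
\[
\exists w\,((w>z_1\vee w>z_2)\wedge(m>w\vee m>z_3)).
\]
These give all Boolean relations. For $\chi$ take $x<y\vee s<m$, restricted to a bounded open interval containing $M$.
\end{proof}

\subsection{Languages preserved by $\pp$.}
Here the Boolean values are read off a single level.

\begin{lemma}\label{lem:pp}
If $\Gamma$ is preserved by $\pp$ but by none of the eight operations, then $\Gamma$ encodes $\mathcal F_2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reverse}, $\Inc_2$ is not $\neq$. So $<$ is in $\cl$, or the constants preserve $\Gamma$.

In the first case $T_3\in\cl$ by Theorem~\ref{thm:BK}. A projection of $T_3$ is $\le$, and
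\[
x\ge y\vee x\ge z\iff\exists x'\le x\ \exists y'\ge y\ \exists z'\ge z\ T_3(x',y',z').
\]
Fix a variable $x$. Read a value $z\ge x$ as $0$ if $z=x$ and as $1$ if $z>x$. Then $T_3(x,z,z')$ is negation. The formula $\exists w\,((w\ge z_1\vee w\ge z_2)\wedge(x\ge w\vee x\ge z_3))$ says that some $z_i$ is $0$. So we can build $\theta$ saying that $\bar h,y\ge x$, and that $y>x$ or $F$ is false on the Boolean values of $\bar h$. With $H_n=\{x,h_1,\dots,h_n\}$, both (E1) and (E2) are immediate.

Now let the constants preserve $\Gamma$. The \emph{indicator} of a tuple is $0$ on its lowest level and $1$ elsewhere. Applying $\pp$ with a constant tuple shows that each $R\in\cl$ contains the indicators of its tuples. Let $\Delta$ be the set of restrictions of the relations in $\cl$ to $\{0,1\}$.

The set $\Delta$ has no essential polymorphism. To see this, take a level of $\min(s,t)$, $\mi(s,t)$ or $\mx(s,t)$, and project to the variables at or above it. In this projection it is the lowest level of $s$, the lowest level of $t$, or respectively the union, intersection or symmetric difference of these two. By Lemma~\ref{lem:levels}, if $\wedge$, $\vee$ or $x\oplus y\oplus1$ preserved $\Delta$, then $\min$, $\mi$ or $\mx$ would preserve $\Gamma$. Now use Theorem~\ref{thm:post}.

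Let $U(p,q,w)$ be the least relation in $\cl$ containing the $0/1$-tuples with $w\in\{p,q\}$. We claim that it entails $w\ge\min(p,q)$. Otherwise take a polymorphism $f$ of least arity $k$ with $f(\bar w)<f(\bar p),f(\bar q)$, where the arguments are $0/1$-tuples and $w_i\in\{p_i,q_i\}$ for all $i$. Consider the Boolean operation that is $0$ exactly where $f$ attains its minimum on $\{0,1\}^k$. It preserves $\Delta$, since it returns an indicator or a constant tuple. It is not constant, so it depends on exactly one argument $i$. It has value $1$ at $\bar p$ and $\bar q$, whence $p_i=q_i=w_i$. This is absurd if $k=1$. If $k>1$, substituting this constant lowers the arity. The claim follows.

Write the Boolean condition $(x=0\wedge y=1)\vee\neg F(\bar h)$ as an existentially quantified 3-CNF. Replace each clause $K(\bar z)$ by the relation on $(p,q,\bar z)$ consisting of the tuples $(0,1,\bar z)$ with $K(\bar z)$, their complements, and the two constant tuples. All unary operations preserve this relation, so it has a pp-definition over $\Delta$. Insert these definitions, and read each atom as the corresponding relation in $\cl$. Add $U(p,q,w)$ for every variable $w$. Call the result $\theta_0(p,q,\bar h,x,y)$.

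Its Boolean solutions with $p\neq q$ are solutions over $\Q$. Conversely, in any solution over $\Q$ the lowest level contains $p$ or $q$, and the indicator is a Boolean solution. Put
\[
\theta=\theta_0(p,q,\bar h,p,q)\wedge\theta_0(p,q,\bar h,x,y),\qquad H_n=\{p,q,h_1,\dots,h_n\}.
\]
Then $t_\alpha=(0,1,\alpha)$ satisfies (E1).

Let $F$ be unsatisfiable and let $g$ solve $\theta$. If $g(p)=g(q)$, the first conjunct supplies a solution of the second with $x=y$. Otherwise the indicator of $g$ on $H_n$ separates $p$ and $q$, so it extends to a Boolean solution $\tau$ of the second conjunct with $x=y=0$. Then $\pp(\tau,g)$ solves that conjunct, satisfies $x=y$, and has the order type of $g$ on $H_n$. This proves (E2).
\end{proof}

\begin{theorem}\label{thm:sigma}
A temporal language preserved by none of the eight operations encodes $\mathcal F_2$.
\end{theorem}

\begin{proof}
If $\Gamma$ is an equality language or is positive, it is locally projective by Lemmas~\ref{lem:equality} and~\ref{lem:positive}. Then Lemmas~\ref{lem:hasframe} and~\ref{lem:frame} apply. They also apply if $\Gamma$ is of neither kind and $(\Gamma,<)$ pp-defines $\Betw$. In the remaining case, Theorem~\ref{thm:BK} shows that $\pp$ or its dual preserves $\Gamma$, and we use Lemma~\ref{lem:pp}.
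\end{proof}

\section{Classification}\label{sect:class}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a temporal language with finitely many relations. Exactly one of the following holds.
\begin{enumerate}
\item $\Gamma$ is Basic Ord-Horn. Then $\Abd(\Gamma)$, $\Cont(\Gamma)$ and $\Eqv(\Gamma)$ are in P.
\item $\Gamma$ is not Basic Ord-Horn, and is preserved by $\min$, $\mi$, $\mx$, $\lele$ or one of their duals. Then $\Abd(\Gamma)$ is NP-complete, and $\Cont(\Gamma)$ and $\Eqv(\Gamma)$ are coNP-complete.
\item $\Gamma$ is preserved by none of these operations. Then $\Abd(\Gamma)$ is $\Sigma_2^P$-complete, and $\Cont(\Gamma)$ and $\Eqv(\Gamma)$ are $\Pi_2^P$-complete.
\end{enumerate}
In case (1), $\Gamma$ has local-to-global consistency and pp-defines at most $2^{n^{O(1)}}$ relations of arity $n$. In cases (2) and (3), it does not have local-to-global consistency and pp-defines $2^{2^{\Omega(n)}}$ such relations. The lower bounds for abduction hold already with observations $x<y$ only, and with observations $x\ne y$ only.
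\end{theorem}

\begin{proof}
The cases are exclusive because $\lele$ preserves Basic Ord-Horn languages. The lower bounds on complexity and on the number of relations follow from Theorems~\ref{thm:np} and~\ref{thm:sigma} and Lemma~\ref{lem:encode}.

For fixed $k$ there are only $2^{O(n^k)}$ temporal relations of arity $n$ that are $k$-decomposable. So local-to-global consistency fails in cases (2) and (3). In case (1) it holds by Proposition~\ref{prop:basic}, which also gives the count.

A positive instance of abduction, or a negative instance of containment or equivalence, is witnessed by an order type that lies in one projection and not in another. A negated literal is a disjunction of at most two atoms with $<$ or $=$. Hence a witness can be checked by a constant number of satisfiability tests over $(\Gamma,<)$. These tests are always in NP, and are in P in cases (1) and (2) by Theorem~\ref{thm:BK}. This gives the upper bounds in cases (2) and (3).

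In case (1), both projections are $k$-decomposable for a constant $k$, since negated literals are conjunctions of basic clauses. It therefore suffices to compare them on all sets of at most $k$ variables. This takes polynomially many tests.
\end{proof}

The classification is effective. Given the order types in each relation of $\Gamma$, one can compare the relation with the conjunction of the finitely many basic clauses that it entails. Preservation by each of the eight operations is also a finite test.

\end{document}
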